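# The Optimal Accuracy of Private Synthetic Data for a Given Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurate can differentially private synthetic data be if we know only the eigenvalues of the covariance matrix of the true data? We answer this question for $n$ records in $[0,1]^d$ under the 1-Wasserstein distance. For any bounds on the eigenvalues, the largest being at least 1, the minimax error is given by a water-filling formula, up to absolute constants and an additive term $\widetilde O(d/\varepsilon n)$. One polynomial-time algorithm attains this rate for all spectra at once. It works in a private subspace of dimension $O(\log \varepsilon n)$ that contains random directions as well as learned ones. Projecting onto that many principal components cannot attain the rate in general.

## 1. Introduction

A synthetic dataset is useful when it can replace sensitive records in analyses that were not planned at the time of its release. The usual requirement on such a release is the following.

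**Definition 1.1 (Differential privacy [7]).** A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$$\mathbb P\{\mathcal M(\mathbf X)\in S\}\le e^\varepsilon\,\mathbb P\{\mathcal M(\mathbf X')\in S\}+\delta$$
for all measurable $S$ and all datasets $\mathbf X,\mathbf X'$ that differ in one record. When $\delta=0$ we call it $\varepsilon$-DP.

For arbitrary data in $[0,1]^d$ with $d\ge2$, the optimal Wasserstein error is of order $(\varepsilon n)^{-1/d}$ [3, 16]. He, Strohmer, Vershynin and Zhu [15] showed that decay of the eigenvalues $\sigma_i(\mathbf M)$ of the covariance matrix improves this. For every $2\le d'\le d$, private principal component analysis (PCA) gives error
$$\lesssim\sqrt{\sum_{i>d'}\sigma_i(\mathbf M)}+\sqrt{\frac{d'd^{2.5}}{\varepsilon n}}+\sqrt{\frac d{d'}}\,(\varepsilon n)^{-1/d'}.\tag{1.1}$$

This bound treats $d'$ directions as equally important and discards the others. We ask which function of the whole spectrum is the true accuracy, and whether low-dimensional synthetic data can attain it. We identify the function and show that they can.

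**Notation.** Throughout, $0<\varepsilon\le1$, $N=\varepsilon n\ge3$ and $L=\log N$. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to absolute constants. Distances are taken in $\ell^\infty$ unless marked by the subscript 2. We write $P_U$ for the orthogonal projection onto $U$, and $\log_+x=\max(0,\log x)$.

**Organization of the paper.** Section 1.1 states the results, and Section 1.2 discusses earlier work. Section 2 collects tools. Section 3 derives the geometric consequences of a spectrum, Section 4 constructs the private subspace, and Section 5 generates data inside it. The upper bound is proved in Section 6 and the lower bound in Section 7.

### 1.1. Main results

A dataset $\mathbf X=[X_1,\dots,X_n]$ in $[0,1]^d$ has empirical measure $\mu_{\mathbf X}$, mean $\overline X$, and covariance matrix
$$\mathbf M=\frac1n\sum_{i=1}^n(X_i-\overline X)(X_i-\overline X)^{\mathsf T}.$$
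As in [15], the cube carries the $\ell^\infty$ metric.

A *profile* is a sequence $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $\sigma_1\ge1$. Let $\mathcal D(\sigma)$ be the set of datasets with $\sigma_i(\mathbf M)\le\sigma_i$ for all $i$. The eigenvectors are arbitrary. Put $s_i=\min(1,\sigma_i)$ and
$$h(t)=\begin{cases}t\log(e/t),&0\le t\le1,\\ 1+\frac12\log t,&t\ge1.\end{cases}$$

**Definition 1.2 (Water level).** A number $\theta\in(0,1]$ is *admissible* if, for some $0\le m\le d$,
$$\sum_{i>m}\sigma_i\le\theta^2\qquad\text{and}\qquad\sum_{i\le m}h\Big(\frac{s_i}{\theta^2}\Big)\le\log(\varepsilon n).$$
The *water level* $\rho=\rho(\sigma,\varepsilon n)$ is the infimum of the admissible numbers, or 1 if there are none.

The two branches of $h$ correspond to two kinds of features. A continuous feature of variance $s\ge\theta^2$ has about $\sqrt s/\theta$ distinguishable values. A feature of variance $s<\theta^2$ can still take the value $\theta$ on a fraction $s/\theta^2$ of the records.

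Our algorithm has three stages.

1. Find a private subspace $V$ that is close to the data in $\ell^\infty$ (Algorithm 2).
2. Build a private measure on $V$, refining only where the noisy counts are large (Algorithm 3).
3. Repeat with random parameters and select the best result privately.

**Theorem 1.3.** *Let $\sigma$ be any profile.*

*(i) Algorithm 1, which does not know $\sigma$, is $\varepsilon$-DP and runs in expected polynomial time. For every $\mathbf X\in\mathcal D(\sigma)$, its output $\mathbf Y$ satisfies*
$$\mathbb E\,W_1(\mu_{\mathbf X},\mu_{\mathbf Y})\lesssim\rho(\sigma,\varepsilon n)+\frac{d\log^{10}(\varepsilon n)}{\varepsilon n}.$$

*(ii) If $d\log(2d)\le\varepsilon n$, then the output of every $\varepsilon$-DP algorithm satisfies*
$$\sup_{\mathbf X\in\mathcal D(\sigma)}\mathbb E\,W_1(\mu_{\mathbf X},\mu_{\mathbf Y})\gtrsim\rho(\sigma,\varepsilon n)+\min\Big(\frac d{\varepsilon n},\sqrt{\frac{\sigma_1}{\varepsilon n}}\Big).$$
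*The lower bound $c\rho$ also holds under $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$.*

> **Algorithm 1: Spectrum-adaptive synthetic data**
>
> **Input:** $\mathbf X$ and $\varepsilon$. Put $\varepsilon_0=\varepsilon/15$. If $d>N$, output the origin. Otherwise run independent copies of the following trial, stopping after each one with probability $1/N$.
>
> **(Parameters)** Choose uniformly an integer $k\in[1,L]$ and a power of two $\theta\in[1/N,1]$.
>
> **(Private subspace)** Obtain $V$ from Algorithm 2. Let $\widehat X_i$ be a point of $V$ nearest to $X_i$ in $\ell^\infty$.
>
> **(Private measure)** Apply Algorithm 3 to $\widehat{\mathbf X}$ to obtain a measure $\widehat\nu$.
>
> **(Clipping)** Clip the coordinates of the atoms of $\widehat\nu$ to $[0,1]$. Round the weights, within total variation $1/n$, to obtain a dataset $\mathbf Y$.
>
> **(Score)** Compute $W_1(\mu_{\mathbf X},\mu_{\mathbf Y})+\mathrm{Lap}(1/(\varepsilon_0n))$.
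>
> **Output:** The dataset with the smallest score.

**Optimality.** The bounds match up to absolute constants whenever $d\le\rho N/L^{10}$. In this range, neither approximate privacy nor knowledge of the eigenvectors helps, because the hard datasets satisfy $\mathbf M\preceq\operatorname{diag}(\sigma)$. When $d^2\le\sigma_1N$, the additive term is also optimal up to logarithms.

The condition $\sigma_1\ge1$ lets the data spread across the cube in one direction. For a sequence with $\sigma_1<1$, raise $\sigma_1$ to 1. The upper bound still applies, and shrinking the hard datasets shows that the lower bound loses at most a factor $\sqrt{\sigma_1}$.

**Improved accuracy.** Taking $m=d'$ in Definition 1.2 gives, for every dataset,
$$\mathbb E\,W_1(\mu_{\mathbf X},\mu_{\mathbf Y})\lesssim\min_{1\le d'\le d}\Bigg(\sqrt{\sum_{i>d'}\sigma_i(\mathbf M)}+N^{-1/d'}\Bigg)+\frac{dL^{10}}N.\tag{1.2}$$
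This implies (1.1) and removes its factor $\sqrt{d/d'}$. It also covers $d'=1$ without the dependence on $\sigma_1(\mathbf M)$ needed in [15].

The water level can be much smaller than the minimum in (1.2). In the following table $N$ is large, $d\ge L^2$, and constants may depend on $a$.

| Profile | Minimum in (1.2) | Water level $\rho$ |
|---|---|---|
| $\sigma_i=e^{-2a(i-1)}$, $a>0$ | $e^{-\sqrt{aL}}$ | $e^{-\sqrt{2aL}}$ |
| $\sigma_i=i^{-2a}$, $a>1/2$ | $(\log L/L)^{a-1/2}$ | $L^{-a}$ |
| $\sigma_i=1/i$ | $1$ | $\min(1,\log d/\sqrt L)$ |

For the last column, note that $m$ must include every index with $\sigma_i>\theta^2$, and that $m\asymp d$ in the third row. The sums of $h$ in the three rows are then $\frac1{2a}\log^2\frac1\theta+O(\log\frac e\theta)$, $\Theta(\theta^{-1/a})$ and $\Theta(\theta^{-2}\log^2d)$.

**Low-dimensional representation.** Before clipping, the output lies in a subspace of dimension $O(L)$. Orthogonal projection cannot achieve this. Consider the dataset distributed uniformly on the points $\frac12(\mathbf 1\pm e_j)$, whose covariance is $\mathbf I/(4d)$. After centering, an orthogonal projection $P$ of rank $d'$ moves these points on average by at least
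$$\frac1{2d}\sum_j(1-P_{jj})=\frac12\Big(1-\frac{d'}d\Big).$$
The water level is nevertheless $O(\sqrt{\log(2d)/L})$.

**Running time.** We work with real arithmetic. A trial takes expected time $e^{O(k)}\operatorname{poly}(n,d)$, which is polynomial because $k\le L$. We have not optimized the constants or the degree.

### 1.2. Comparison to previous results

**Private synthetic data.** The closest result is (1.1). Another line of work assumes that the covering numbers of the support grow like $r^{-s}$. Donhauser et al. [6] obtained the exponent $1/(s+1)$. He [14] obtained Euclidean error of order $d^{3/2}(dL/N)^{1/s}$ for $s>2$. Zare Moayedi et al. [28] obtained $(d/(s-1))^{2/s}N^{-1/s}$ for $s\ge2$, with a constant depending on the packing condition. Feldman et al. [8] studied instance optimality up to polylogarithmic factors.

A covariance bound gives no such control on the support, and our leading term carries no factor of $d$ or $L$. Algorithm 3 combines the level-dependent noise and the projection of signed measures from [16] with pruning, as used in [11, 14, 28, 29].

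**Private PCA.** Sampling directions one at a time by the exponential mechanism goes back to [17]. Our reweighting of residuals is related to adaptive sampling [5]. Our convex program modifies the relaxation of robust PCA in [22].

**Entropy and widths.** The name of $\rho$ comes from reverse water-filling for Gaussian sources [4]. The entropy of coordinate ellipsoids with regularly decaying axes is well studied; see [1]. Lei [21] gave nonprivate Wasserstein rates in Hilbert space under polynomial and exponential decay.

That random subspaces approximate Euclidean balls in $\ell^\infty$ is due to Kashin [18] and Garnaev and Gluskin [9]. Lemma 3.3 is a weighted form of their theorem. Lemma 3.4 uses the classical link between Gaussian small balls and entropy [19], [20, Section 3.3].

## 2. Preliminaries

### 2.1. Differential privacy

We use adaptive composition, post-processing, group privacy, and the Laplace and exponential mechanisms [7]. We need two further results.

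**Lemma 2.1 (Convex minimization [2, Section 3]).** *Let $\mathcal Q\subset\mathbb R^p$ be a convex body of Euclidean diameter $R$. Suppose each record defines a convex $\Lambda$-Lipschitz loss on $\mathcal Q$. There is an $\varepsilon$-DP algorithm whose expected average loss exceeds the minimum by $O(p\Lambda R/(\varepsilon n))$. It runs in polynomial time for well-rounded bodies with a membership oracle.*

**Lemma 2.2 (Random stopping [23]).** *Suppose an $\varepsilon'$-DP trial returns a candidate and a score whose law has no atoms. Repeat the trial, stopping after each run with probability $\gamma$, and return the result of smallest score. This is $3\varepsilon'$-DP.*

*Proof.* Let $F$ be the distribution function of the score. Relative to the law of one trial, the output has density $\gamma/(\gamma+(1-\gamma)F(y))^2$ at score $y$. Changing a record changes that law by a factor at most $e^{\varepsilon'}$, and the density by a factor at most $e^{2\varepsilon'}$. ∎

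### 2.2. Wasserstein distance and geometry

For a signed measure $\nu$ of total mass zero, let $\|\nu\|_{KR}=\sup\{\int f\,d\nu:\operatorname{Lip}(f)\le1\}$. By duality, $W_1(\mu,\mu')=\|\mu-\mu'\|_{KR}$. We use the following standard facts.

- **Volume bound.** In a $p$-dimensional normed space, an $r$-separated set of diameter at most $R$ has at most $(1+2R/r)^p$ points.
- **Šidák's inequality [25].** A centered Gaussian vector $G$ satisfies $\mathbb P\{\|G\|_\infty\le a\}\ge\prod_l\mathbb P\{|G_l|\le a\}$.
- **Shift inequality.** For a standard Gaussian vector $g$ and a symmetric set $K$, we have $\mathbb P\{g\in z+K\}\ge e^{-\|z\|_2^2/2}\,\mathbb P\{g\in K\}$.
- **Escape theorem [12], [27, Theorem 9.4.7].** Let $\mathcal S\subset S^{p-1}$ satisfy $\mathbb E\sup_{x\in\mathcal S}\langle g,x\rangle\le w$, where $w\ge1$. If $q\ge Cw^2$, the kernel of a $q\times p$ standard Gaussian matrix misses $\mathcal S$ with probability at least $1-2e^{-cq}$.

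## 3. Geometry of datasets with a given spectrum

### 3.1. Effective dimension

For integers $k,j\ge1$, put
$$w_j=1+\log_+(j/k),\qquad\overline w_j=\min(k,w_j).$$
Let $A\ge15$ be an absolute constant, to be fixed in Section 6. No implicit constant in Sections 3–5 depends on it. Call a pair $(k,\theta)$ with $0<\theta\le1$ *suitable* if
$$\sigma_j<\theta^2\ \text{ for } j>k,\qquad\sum_{j>k}\overline w_j\sigma_j\le2k\theta^2,\tag{3.1}$$
and
$$e^{Ak}\,\Pi\le\theta N,\qquad\text{where }\ \Pi=\prod_{j\ge2}\max(1,\sqrt{s_j}/\theta).\tag{3.2}$$
In particular, $k\le L$ and $\theta\ge1/N$. The factor $e^{Ak}$ will absorb all losses that are exponential in $k$. The next lemma shows that it costs only a constant factor in accuracy.

**Lemma 3.1.** *If $\theta_0$ is admissible and $e^{4A}\theta_0\le\theta\le1$, then $(k,\theta)$ is suitable for some $k$.*

*Proof.* Let $m$ be the index in Definition 1.2 for $\theta_0$, and put $x_j=s_j/\theta^2$. Every index with $x_j\ge1$, including $j=1$, is at most $m$. Set
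$$\kappa=\sum_{j\le m}\min(1,h(x_j))\ge1,\qquad k=\lceil\kappa\rceil\le2\kappa.$$
At most $k$ indices have $x_j\ge1$, so $\sigma_j=s_j<\theta^2$ for $j>k$.

For $k<j\le m$, monotonicity gives $jx_j\le\sum_{l\le j}\min(1,x_l)\le k$. Hence $w_jx_j\le x_j\log(e/x_j)=h(x_j)$. These indices contribute at most $k\theta^2$ to the sum in (3.1), and the indices $j>m$ contribute at most $k\theta_0^2$. This proves (3.1).

Let $\Lambda=\theta/\theta_0\ge e^{4A}$. We claim that, for all $x\ge0$,
$$h(\Lambda^2x)\ge\tfrac12\log_+x+2A\min(1,h(x)).$$
If $x\ge1/\Lambda$, this follows from $\Lambda^2x\ge\Lambda\max(1,x)$. If $x<1/\Lambda$, then
$$h(\Lambda^2x)\ge h(\Lambda x)\ge\frac{\Lambda}{1+\log\Lambda}\,h(x)\ge2A\,h(x).$$
Summing the claim over $x_1,\dots,x_m$ gives $L\ge\log(\Pi/\theta)+Ak$, which is (3.2). ∎

For the rest of this section and in Section 4, assume that $d\le N$, that $\mathbf X\in\mathcal D(\sigma)$, and that $(k,\theta)$ is suitable. Let $v_1,\dots,v_d$ be the ordered eigenvectors of $\mathbf M$, and let $F_j=\operatorname{span}(\overline X,v_l:l\le j)$. The last index with $w_j\le k$ is $m_*=\lfloor ke^{k-1}\rfloor\ge k$. By (3.1),
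$$\frac1n\sum_i\operatorname{dist}_2(X_i,F_k)^2\le2k\theta^2,\qquad\frac1n\sum_i\operatorname{dist}_2(X_i,F_{m_*})^2\le\sum_{j>m_*}\sigma_j\le2\theta^2.\tag{3.3}$$
So the principal subspace $F_k$ guarantees only an error of order $\sqrt k\,\theta$. Random directions will remove the factor $\sqrt k$.

### 3.2. Random subspaces

Let $(u_j)_{j\in I}$ be orthonormal vectors in $\mathbb R^d$, indexed by a set of positive integers. For independent standard normal variables $g_j$, put
$$G=\sum_{j\in I}\frac{g_ju_j}{\sqrt{w_j}}.\tag{3.4}$$

**Lemma 3.2.** $\mathbb P\{\|G\|_\infty\le2\}\ge e^{-k}$.

*Proof.* The coordinate $G_l$ has variance $\gamma_l=\sum_j\langle u_j,e_l\rangle^2/w_j\le1$. The function $\phi(x)=e^{-2/x}$, with $\phi(0)=0$, is convex on $[0,1]$, and $\mathbb P\{|G_l|>2\}\le\phi(\gamma_l)\le e^{-2}$. Since $\sum_j\langle u_j,e_l\rangle^2\le1$, Jensen's inequality gives
$$\sum_l\phi(\gamma_l)\le\sum_l\sum_j\langle u_j,e_l\rangle^2e^{-2w_j}\le\sum_{j\ge1}e^{-2w_j}\le2e^{-2}k.$$
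Now apply Šidák's inequality and the bound $1-x\ge e^{-2x}$ on $[0,1/2]$. ∎

**Lemma 3.3.** *Let $V_0$ be the span of $C_0k$ independent copies of $G$, where $C_0$ is a large absolute integer. With probability at least $0.99$, every $z=\sum_{j\in I}z_ju_j$ satisfies*
$$\operatorname{dist}(z,V_0)^2\le\frac2k\sum_{j\in I}\overline w_jz_j^2.$$

*Proof.* Write $G=\mathbf Bg$. Let $f(g)$ be the Euclidean distance from $g$ to $\{x:\|\mathbf Bx\|_\infty\le2\}$. By Lemma 3.2 and Gaussian concentration,
$$e^{-k}\le\mathbb P\{f=0\}\le e^{-(\mathbb Ef)^2/2},$$
so $\mathbb Ef\le\sqrt{2k}$.

Let $\mathcal S$ be the set of Euclidean unit vectors of the form $\mathbf B^{\mathsf T}y$ with $\|y\|_1\le\sqrt k$. Each $x\in\mathcal S$ satisfies $\langle g,x\rangle\le2\sqrt k+f(g)$. The escape theorem therefore applies with $w=4\sqrt k$. By homogeneity, with probability at least $0.99$,
$$\|\mathbf B^{\mathsf T}y\|_2\le\|y\|_1/\sqrt k\qquad\text{for all }y\perp V_0.$$
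On this event, duality gives
$$\operatorname{dist}(\mathbf Bx,V_0)=\sup_{y\perp V_0,\ \|y\|_1\le1}\langle x,\mathbf B^{\mathsf T}y\rangle\le\|x\|_2/\sqrt k.$$
Apply this to the part of $z$ with $w_j\le k$, taking $x_j=\sqrt{w_j}z_j$. Bound the remaining part by its Euclidean norm. ∎

### 3.3. Covering most of the records

**Lemma 3.4.** *Let $\theta\le r\le1$. After a fraction at most $5(\theta/r)^{4/3}$ of the records is removed, the rest can be split into at most*
$$\frac{e^{5k}}r\Big(1+(\theta/r)^{1/3}\,\Pi\Big)$$
*sets of diameter at most $12r$.*

*Proof.* Let $t=(r/\theta)^{2/3}$ and $j_0=\#\{j:\sigma_j\ge1\}$, so that $1\le j_0\le k$. Write $X_i-\overline X=\xi_i+\zeta_i+\chi_i$, where the three terms are the components along the $v_j$ with $j\le j_0$, with $j_0<j\le m_*$, and with $j>m_*$. Define
$$\alpha_j=\max(r,t\sqrt{\sigma_j})\quad(j_0<j\le k),\qquad\alpha_j=r/\sqrt{w_j}\quad(k<j\le m_*).$$
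Let $\mathcal E$ be the ellipsoid $\sum_j\langle\zeta,v_j\rangle^2/\alpha_j^2\le k$ in the middle subspace.

By (3.1), this quadratic form has average at most $k/t^2+2k\theta^2/r^2\le3k/t^2$ over the $\zeta_i$. By Markov's inequality and (3.3), all but a fraction $5/t^2$ of the records have $\zeta_i\in\mathcal E$ and $\|\chi_i\|_2\le r$. Keep these records.

Let $G'=\sum_j\alpha_jg_jv_j$, and let $G$ be given by (3.4) for the same vectors $v_j$. The density of $G'$ is at least $\prod_{j_0<j\le k}(r/\alpha_j)$ times that of $rG$. Lemma 3.2 and the shift inequality give
$$\mathbb P\{\|G'-z\|_\infty\le2r\}\ge e^{-3k/2}\prod_{j_0<j\le k}\frac r{\alpha_j}\qquad\text{for all }z\in\mathcal E.$$
These events are disjoint for points more than $4r$ apart. Thus $\mathcal E$ splits into at most $e^{3k/2}\prod_{j_0<j\le k}(\alpha_j/r)$ pieces of diameter at most $8r$.

Consider the kept records whose $\zeta_i$ lie in one piece. Since the records lie in the unit cube, their $\xi_i$ form a set of diameter at most $1+10r\le11$ in a space of dimension $j_0$. By the volume bound, this set splits into at most $(23/r)^{j_0}$ sets of diameter at most $2r$.

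We obtain sets of records of diameter at most $12r$. With $x=(\theta/r)^{1/3}$ we have $t/r=x/\theta$, so their number is at most
$$\frac{e^{5k}}r\prod_{j\ge2}\max\big(1,x\sqrt{s_j}/\theta\big).$$
Since $x\le1$, the product is either 1 or at most $x\Pi$. ∎

## 4. Private linear subspace

Lemma 3.3 would naturally be applied to the first $m_*$ eigenvectors, but there are exponentially many of them in $k$. Algorithm 2 first reduces the ambient dimension to $e^{O(k)}L^2$, where a whole basis can be learned cheaply.

Put $q_j=0$ for $j\le k+1$ and $q_j=\sqrt{\overline w_{j-1}}$ for $j\ge k+2$. For a subspace $U$ of dimension $D$, let $\mathcal Q(U)$ be the set of symmetric operators on $U$ whose eigenvalues $\widehat q_1\le\dots\le\widehat q_D$ satisfy
$$\widehat q_D\le3\sqrt k,\qquad\sum_{l\le j}\widehat q_l\ge\sum_{l\le j}q_l\quad(1\le j\le D).$$
The sum of the $j$ smallest eigenvalues is concave, so $\mathcal Q(U)$ is convex. In the Frobenius norm it has diameter at most $3\sqrt{kD}$, and it contains the ball of radius $\sqrt k$ about $2\sqrt k\,\mathbf I$.

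> **Algorithm 2: Private subspace**
>
> **Input:** $\mathbf X$, $k$ and $\varepsilon_0$. Start with $U_0=\{0\}$. For the current $U_0$, write $R_i=P_{U_0^\perp}X_i/\sqrt k$ and $a_i=\|R_i\|_2$. Terms with $a_i=0$ are read as zero.
>
> **(Reweighted directions)** Repeat $T=\lceil32kL^2\rceil$ times: compute
> $$\mathbf H=\sum_i\frac{R_iR_i^{\mathsf T}}{a_i(1+a_i)},$$
> sample $v\in S^{d-1}$ with density proportional to $\exp(\varepsilon_0v^{\mathsf T}\mathbf Hv/(2T))$, and replace $U_0$ by $U_0+\mathbb Rv$.
>
> **(Coordinate selection)** Put $c_{il}=\min(1,a_i)R_{il}^2/a_i^2$ and $c_l=\sum_ic_{il}$. Draw independent $\lambda_l\sim\mathrm{Lap}(2/\varepsilon_0)$. Let $S$ consist of the $\min(d,\lceil e^{3k}\rceil)$ coordinates with the largest $c_l+\lambda_l$. Put $U=U_0+\mathbb R^S$ and $Z_i=P_{U_0}X_i+P_{\mathbb R^S}P_{U_0^\perp}X_i$.
>
> **(Ordered basis)** Apply Lemma 2.1, with parameter $\varepsilon_0$, to the losses $\|\mathbf QZ_i\|_2$ on $\mathcal Q(U)$. Let $u_1,\dots,u_D$ be orthonormal eigenvectors of the result $\widehat{\mathbf Q}$, in order of increasing eigenvalue.
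>
> **Output:** The span $V$ of the $u_j$ with $j\le4k$ and of $C_0k$ independent copies of (3.4), with $I=\{j:4k<j\le D\}$.

Write $\eta=dL^{10}/N$.

**Proposition 4.1.** *For all inputs, Algorithm 2 is $3\varepsilon_0$-DP, runs in expected polynomial time, and has $\dim V\le(C_0+4)k$. Under the assumptions of Section 3, with probability at least $0.9$,*
$$\frac1n\sum_i\operatorname{dist}(X_i,V)\lesssim\theta+\eta.$$

We analyze the three steps in order.

### 4.1. Reweighted directions

**Lemma 4.2.** *After the first step, $\mathbb E\frac1n\sum_i\min(1,a_i)\lesssim\theta+\eta$.*

*Proof.* Consider
$$\Phi=\frac1n\sum_i\log(1+a_i),\qquad\Psi=\frac1n\sum_i\frac{a_i}{1+a_i}=\frac{\operatorname{tr}\mathbf H}n.$$
We have $\frac a{1+a}\le\log(1+a)\le\frac a{1+a}(1+\log(1+a))$ and $1+a_i\le1+\sqrt d\le N$. Hence $\Psi\le\Phi\le2L\Psi$ and $\Phi\le L$.

Let $F'=P_{U_0^\perp}F_k$, which has dimension at most $2k$. The distance $\operatorname{dist}_2(R_i,F')$ is at most $a_i$ and at most $\operatorname{dist}_2(X_i,F_k)/\sqrt k$. By (3.3),
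$$\operatorname{tr}\mathbf H-\operatorname{tr}(P_{F'}\mathbf H)=\sum_i\frac{\operatorname{dist}_2(R_i,F')^2}{a_i(1+a_i)}\le\sqrt2\,\theta n.$$
It follows that the operator norm satisfies $\|\mathbf H\|\ge n(\Psi-\sqrt2\theta)/(2k)$.

The inequality $v^{\mathsf T}\mathbf Hv\ge\|\mathbf H\|/2$ holds on a spherical cap of measure at least $e^{-Cd}$. For a density proportional to $e^f$ on a probability space, nonnegativity of relative entropy gives $\mathbb Ef\ge\log\int e^f$. Thus, given the past,
$$\mathbb E\,v^{\mathsf T}\mathbf Hv\ge\|\mathbf H\|/2-CdT/\varepsilon.$$

Adding $v$ to $U_0$ lowers $a_i^2$ by at least $\langle R_i,v\rangle^2$. By concavity of $x\mapsto\log(1+\sqrt x)$, it lowers $\Phi$ by at least $v^{\mathsf T}\mathbf Hv/(2n)$. Let $\Phi_t,\Psi_t$ denote the expectations after $t$ rounds. We have shown that
$$\Phi_t\le\Phi_{t-1}-\frac{\Psi_{t-1}-\gamma}{8k},\qquad\gamma=\sqrt2\,\theta+\frac{CkdT}N\lesssim\theta+\eta.$$

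The sequence $\Psi_t$ is nonincreasing. If $\Psi_T>2\gamma$, then $\Phi_t\le(1-\frac1{32kL})\Phi_{t-1}$ in every round, and so $\Psi_T\le\Phi_T\le L/N$. In either case $\Psi_T\lesssim\theta+\eta$. Finally, $\min(1,a)\le2a/(1+a)$. ∎

### 4.2. Coordinate selection

**Lemma 4.3.** $\mathbb E\frac1n\sum_i\min(1,\|X_i-Z_i\|_\infty)\lesssim\theta+\eta$.

*Proof.* The vector $X_i-Z_i$ equals $\sqrt kR_i$ outside $S$ and vanishes on $S$. Put
$$F''=P_{U_0^\perp}F_{m_*},\qquad S_*=\{l:\|P_{F''}e_l\|_2^2>1/k\}.$$
Then $|S_*|\le k(m_*+1)$, so $k|S_*|\le e^{3k}$.

For $l\notin S_*$, splitting $R_i$ along $F''$ and its orthogonal complement gives
$$\sqrt k|R_{il}|\le a_i+\operatorname{dist}_2(X_i,F_{m_*}).$$
For any $l$, if $a_i\le1$ then $\sqrt k|R_{il}|=\sqrt{ka_ic_{il}}\le a_i+kc_{il}$. Hence every record satisfies
$$\min(1,\|X_i-Z_i\|_\infty)\le\min(1,a_i)+\operatorname{dist}_2(X_i,F_{m_*})+k\sum_{l\in S_*\setminus S}c_{il}.\tag{4.1}$$

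If $l\notin S$, then $c_l+\lambda_l$ is at most the average of the noisy values on $S$, which is at most $e^{-3k}(\sum_{l'}c_{l'}+\|\lambda\|_1)$. Therefore
$$k\sum_{l\in S_*\setminus S}c_l\le\sum_i\min(1,a_i)+(k+1)\|\lambda\|_1.$$
Average (4.1) over $i$, and use Lemma 4.2, (3.3) and $\mathbb E\|\lambda\|_1=2d/\varepsilon_0$. ∎

### 4.3. Accuracy guarantee for the subspace

*Proof of Proposition 4.1.* Each record contributes a number in $[0,1]$ to $v^{\mathsf T}\mathbf Hv$, and a vector of $\ell^1$ norm at most 1 to $(c_l)$. Given $U_0$ and $S$, the vector $Z_i$ depends only on $X_i$. So each of the three steps is $\varepsilon_0$-DP. A density proportional to $\exp(v^{\mathsf T}\mathbf Av)$ on the sphere can be sampled exactly in expected time $\operatorname{poly}(d,\|\mathbf A\|)$ [10]. With Lemma 2.1, this gives the running time.

For accuracy, note that $\frac1n\sum_iX_iX_i^{\mathsf T}=\mathbf M+\overline X\,\overline X^{\mathsf T}$, and that the linear map $X_i\mapsto Z_i$ has operator norm at most 2. Thus, for $j\ge2$, the $j$-th largest eigenvalue of $\frac1n\sum_iZ_iZ_i^{\mathsf T}$ is at most $4\sigma_{j-1}$. Let $\mathbf Q_*\in\mathcal Q(U)$ have eigenvalue $q_j$ on the $j$-th eigenvector. Then
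$$\frac1n\sum_i\|\mathbf Q_*Z_i\|_2^2\le4\sum_{j>k}\overline w_j\sigma_j\le8k\theta^2.$$

The losses are $2\sqrt d$-Lipschitz, the body $\mathcal Q(U)$ has dimension at most $D^2$, and $D\lesssim e^{3k}L^2$. Also $e^{15k}\le\theta N$ by (3.2). Lemma 2.1 yields
$$\mathbb E\,\frac1n\sum_i\frac{\|\widehat{\mathbf Q}Z_i\|_2}{\sqrt k}\lesssim\theta+\frac{e^{15k/2}L^5\sqrt d}N\le\theta+\sqrt{\theta\eta}.\tag{4.2}$$

Let $j>4k$. At least $j/3$ indices satisfy $\lceil j/2\rceil<l\le j$, and each has $q_l^2\ge\overline w_{\lceil j/2\rceil}\ge\overline w_j/2$. Since $\widehat q_j\ge\frac1j\sum_{l\le j}q_l$, we get $\widehat q_j^{\,2}\ge\overline w_j/18$.

On the event of Lemma 3.3, it follows that $\operatorname{dist}(z,V)\le6\|\widehat{\mathbf Q}z\|_2/\sqrt k$ for every $z\in U$. Since also $\operatorname{dist}(X_i,V)\le1$,
$$\operatorname{dist}(X_i,V)\le\min(1,\|X_i-Z_i\|_\infty)+6\|\widehat{\mathbf Q}Z_i\|_2/\sqrt k.$$
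Lemma 4.3, (4.2) and Markov's inequality finish the proof. ∎

## 5. Synthetic data subroutine

A full grid of mesh $\theta$ in $V$ would be too large, because the data may be much thinner in some directions than in others. Algorithm 3 grows its nets only near the data. Let $p\ge1$ be an upper bound on $\dim V$, and put
$$B_V=V\cap[-1,1]^d,\qquad b=65^p,\qquad r_\ell=2^{1-\ell},\qquad\tau_\ell=4(J-\ell+1)^2/\varepsilon_0,$$
where $J\ge1$ is defined by $r_J=\theta$.

> **Algorithm 3: Private measure on a subspace**
>
> **Input:** Records $\widehat X_i\in2B_V$, $\theta$ and $\varepsilon_0$. Construct a $1/4$-net $\mathcal N\subset B_V$ by sampling, as described below. Put $\mathcal C_0=\{0\}$. Every record starts *active*, at position 0.
>
> For $\ell=1,\dots,J$:
>
> **(Refinement)** Let $\mathcal P_\ell$ be a maximal $r_\ell/2$-separated subset of $\mathcal C_{\ell-1}+2r_\ell\mathcal N$. An *edge* is a pair $(c,c')\in\mathcal C_{\ell-1}\times\mathcal P_\ell$ with $\|c-c'\|_\infty\le3r_\ell$.
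>
> **(Noisy counts)** Move each active record along the outgoing edge whose endpoint is nearest to $\widehat X_i$. If $n_e$ records use the edge $e$, put $\widehat n_e=n_e+\lambda_e$, with independent $\lambda_e\sim\mathrm{Lap}(\tau_\ell)$.
>
> **(Pruning)** Let $\mathcal C_\ell$ consist of the endpoints $c'$ of edges with $\widehat n_e\ge2b\tau_\ell$. Deactivate the records positioned outside $\mathcal C_\ell$. If $|\mathcal C_\ell|>1000Jn$, abort and output $\delta_0$.
>
> **Output:** The probability measure $\widehat\nu$ on $\{0\}\cup\bigcup_\ell\mathcal P_\ell$ closest in $\|\cdot\|_{KR}$ to
> $$\nu=\delta_0+\frac1n\sum_{\ell=1}^J\ \sum_{e=(c,c')}\widehat n_e(\delta_{c'}-\delta_c).$$

**Proposition 5.1.** *Algorithm 3 is $\varepsilon_0$-DP and runs in time $e^{O(p)}\operatorname{poly}(n,d,J)$. Suppose that for each $1\le\ell\le J$, all but $\beta_\ell n$ of the records can be split into at most $M_\ell$ sets of diameter at most $14r_\ell$, where $M_\ell\ge1$. Then, with probability at least $0.9$,*
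$$W_1(\mu_{\widehat{\mathbf X}},\widehat\nu)\lesssim\theta+\sum_{\ell=1}^Jr_\ell\Big(\beta_\ell+\frac{b^3\tau_\ell M_\ell}n\Big).\tag{5.1}$$

*Proof.* **Privacy and running time.** Given the earlier noisy counts, the edge used by a record depends on that record alone. The counts at one level have $\ell^1$ sensitivity 2, and $\sum_\ell2/\tau_\ell\le\varepsilon_0$. This holds whether or not $\mathcal N$ is a net.

The body $B_V$ has a $1/8$-net of size at most $17^p$. The ball of radius $1/8$ about any $z\in B_V$ contains $z+(B_V-z)/16$, a subset of $B_V$ of relative volume $16^{-p}$. So $C^p$ independent samples, each within total variation $16^{-p}/2$ of uniform, form a $1/4$-net with probability at least $0.99$. Such samples can be drawn in polynomial time [24], since $B_V$ lies between Euclidean balls of radii 1 and $\sqrt d$. The abort rule bounds the size of every level, and the last step is a linear program.

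For accuracy, assume that $\mathcal N$ is a net, and ignore the abort rule for now.

**Counting edges.** By induction, a record that moves at level $\ell$ starts within $2r_\ell$ of $\widehat X_i$ and ends within $r_\ell$. Indeed, some point of $\mathcal P_\ell$ lies within $r_\ell/2+r_\ell/2$ of $\widehat X_i$, and this point is joined to the current position.

Call a record *regular* at level $\ell$ if it belongs to one of the $M_\ell$ sets. For one such set, the starting positions have diameter at most $18r_\ell$ and are $r_\ell$-separated. The ending positions have diameter at most $16r_\ell$ and are $r_\ell/2$-separated. By the volume bound, at most $b^2M_\ell$ edges carry a regular record. Similarly, at most $b$ edges leave any point.

An edge that passes the threshold carries a regular record, or carries at least $b\tau_\ell$ other records, or has $\lambda_e>b\tau_\ell$. The last event has probability $e^{-b}/2\le1/(2b)$. Thus $K_\ell=\mathbb E|\mathcal C_\ell|$ satisfies
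$$K_\ell\le\frac{K_{\ell-1}}2+b^2M_\ell+\frac{n\beta_\ell}{b\tau_\ell}.$$
Multiply by the decreasing weights $r_\ell\tau_\ell$ and sum over $\ell$. Since $K_0=1$ and $r_0\tau_0\le8r_1\tau_1$, we obtain
$$\sum_{\ell=0}^Jr_\ell\tau_\ell K_\ell\lesssim\sum_{\ell=1}^Jr_\ell\Big(b^2\tau_\ell M_\ell+\frac{n\beta_\ell}b\Big).\tag{5.2}$$

**Error from pruning.** Let $\mu_*$ be the empirical measure of the final positions. A record deactivated at level $\ell$ used an edge with $n_e\le2b\tau_\ell+|\lambda_e|$. The edges carrying regular records are determined before this noise is drawn. So the expected number of records deactivated at level $\ell$ is at most $n\beta_\ell+3b^3\tau_\ell M_\ell$. Each of them ends within $r_\ell$ of its true value, and the surviving records end within $\theta$. Hence $\mathbb E\,W_1(\mu_{\widehat{\mathbf X}},\mu_*)$ satisfies the bound (5.1).

**Error from noise.** Replacing each $\widehat n_e$ by $n_e$ in the definition of $\nu$ gives $\mu_*$, by telescoping. Therefore
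$$\mathbb E\,W_1(\mu_*,\widehat\nu)\le2\,\mathbb E\|\nu-\mu_*\|_{KR}\le\frac{6b}n\sum_{\ell=1}^Jr_\ell\tau_\ell K_{\ell-1}.$$
By (5.2), this also satisfies the bound (5.1).

Finally, at most $n$ edges carry records at any level, so $K_\ell\le K_{\ell-1}/2+n$ and $K_\ell\le2n$. The algorithm thus aborts with probability at most $0.002$. Markov's inequality completes the proof. ∎

## 6. Privacy and accuracy of Algorithm 1

We run Algorithm 3 with $p=(C_0+4)k$. Its input lies in $2B_V$, because $\|X_i-\widehat X_i\|_\infty\le\|X_i\|_\infty\le1$. Fix $A\ge15$ so large that $b^3e^{5k}\le e^{Ak/2}$ for all $k$.

*Proof of Theorem 1.3(i).* **Privacy.** The function $\mathbf X\mapsto W_1(\mu_{\mathbf X},\mu_{\mathbf Y})$ has sensitivity $1/n$. By Propositions 4.1 and 5.1, a trial is private with parameter $5\varepsilon_0=\varepsilon/3$. Lemma 2.2 shows that Algorithm 1 is $\varepsilon$-DP. The expected number of trials is $N$, which gives the running time.

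**Accuracy of one trial.** The error never exceeds 1, so we may assume $d\le N$ and $\rho\le e^{-4A}/4$. Admissibility is preserved when $\theta$ increases, so $2\rho$ is admissible. By Lemma 3.1, there is a suitable pair $(k,\theta)$ in which $\theta\le4e^{4A}\rho$ is a power of two. A trial chooses this pair with probability at least $c/L^2$. Suppose it does.

Write $\Delta_i=\|X_i-\widehat X_i\|_\infty$. By Proposition 4.1, $\frac1n\sum_i\Delta_i\lesssim\theta+\eta$ with probability at least $0.9$. By Lemma 3.4, the hypothesis of Proposition 5.1 holds with
$$\beta_\ell=5(\theta/r_\ell)^{4/3}+\frac{\#\{i:\Delta_i>r_\ell\}}n,\qquad M_\ell=\frac{e^{5k}}{r_\ell}\big(1+2^{-(J-\ell)/3}\,\Pi\big).$$
Summing geometric series gives $\sum_\ell r_\ell\beta_\ell\lesssim\theta+\frac1n\sum_i\Delta_i$. Since $J\lesssim L$, condition (3.2) gives
$$\sum_\ell\frac{r_\ell b^3\tau_\ell M_\ell}n\lesssim\frac{e^{Ak/2}(L^3+\Pi)}N\le L^3\sqrt{\theta/N}+\theta\lesssim\theta+\eta.$$
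Clipping is 1-Lipschitz and fixes the true data, and rounding costs at most $1/n$. So each trial has error $O(\rho+\eta)$ with probability at least $c/L^2$.

**Selection.** The probability of stopping before such a trial occurs is $O(L^2/N)$. The error of the selected dataset exceeds the smallest error among the trials by at most twice the largest absolute noise in the scores. That maximum has expectation $O(L/N)$. Both losses are $O(\eta)$. ∎

## 7. Lower bounds

We first construct many separated points with the prescribed covariance, using the two kinds of features from Section 1.1.

**Lemma 7.1.** *Let $d\log(2d)\le N$ and $K=\lceil N\rceil$. If $\theta\in(0,1]$ is not admissible, there are $2K$ points $z_1^\pm,\dots,z_K^\pm\in[-\frac12,\frac12]^d$, at pairwise distances at least $c\theta$, with*
$$\frac2K\sum_{j,\pm}z_j^\pm(z_j^\pm)^{\mathsf T}\preceq\boldsymbol\Sigma:=\operatorname{diag}(s_1,\dots,s_d).$$

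*Proof.* Discard the coordinates with $s_i=0$, and put $t_i=s_i/\theta^2$. Let $m$ be the smallest index with $\sum_{i>m}\sigma_i\le\theta^2$. Since $\theta$ is not admissible, $\sum_{i\le m}h(t_i)>L$.

Call $i$ *dense* if $t_i\ge1/256$, and *sparse* otherwise. The index 1 is dense. Define a random vector $\xi$ with independent symmetric coordinates.

- For dense $i$, let $\xi_i$ be uniform on an arithmetic progression of $32\lceil e^{h(t_i)}\rceil$ points with spacing $\theta$. Then $|\xi_i|\le C\sqrt{s_i}$.
- For sparse $i$, let $\xi_i$ take each of the values $\pm\theta$ with probability $8t_i$, and be 0 otherwise.

Distinct values of $\xi$ are $\theta$-separated, $\|\xi\|_\infty\le C$, and $\mathbb E\xi\xi^{\mathsf T}\preceq C\boldsymbol\Sigma$. Let $\pi$ be the probability mass function of $\xi$. Since $\log\frac1{8t}\ge\frac12\log\frac et$ for $t\le1/256$,
$$-\log\pi(\xi)\ge\log32+\sum_{i\text{ dense}}h(t_i)+\frac12\sum_{i\text{ sparse}}\mathbf 1_{\{\xi_i\ne0\}}\log\frac e{t_i}.\tag{7.1}$$

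We claim that $\pi(\xi)\le1/(32N)$ with probability at least $3/4$. If $m$ is dense, this is immediate from (7.1). Otherwise, put
$$y_i=\log(e/t_{\min(i,m)}),\qquad I=\sum_{i\text{ sparse}}y_i\mathbf 1_{\{\xi_i\ne0\}}.$$
Minimality of $m$ gives $\sum_{i\ge m}t_i>1$, so $\mathbb EI\ge16y_m$. Since $y_i\le y_m$,
$$\operatorname{Var}I\le y_m\,\mathbb EI\le(\mathbb EI)^2/16.$$
Thus $I\ge\mathbb EI/2$ with probability at least $3/4$. On this event, the last term of (7.1) is at least $I/2\ge\mathbb EI/4$, which is at least the sum of $h(t_i)$ over the sparse $i\le m$. This proves the claim.

By Markov's inequality, $\|\boldsymbol\Sigma^{-1/2}\xi\|_2^2\le Cd$ with probability at least $3/4$. Condition on both events. The conditional law has atoms of mass at most $1/(8K)$ and second moment at most $C\boldsymbol\Sigma$.

Draw $4K$ independent samples $\xi^{(j)}$ from this law. The expected number of samples that repeat an earlier one is at most $K$. So at least $2K$ are distinct with probability at least $1/2$.

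For independent positive semidefinite $d\times d$ matrices $\mathbf A_j$ of norm at most $R$, the matrix Chernoff inequality [26, Theorem 5.1.1] gives $\mathbb E\|\sum\mathbf A_j\|\le2\|\sum\mathbb E\mathbf A_j\|+R\log d$. Hence, with probability at least $3/4$,
$$\Big\|\sum_j\boldsymbol\Sigma^{-1/2}\xi^{(j)}(\xi^{(j)})^{\mathsf T}\boldsymbol\Sigma^{-1/2}\Big\|\lesssim K+d\log d\lesssim K.$$
Fix an outcome with both properties, keep $2K$ distinct samples, and multiply them by a small absolute constant. ∎

*Proof of Theorem 1.3(ii).* Let $W$ be the worst expected error of the algorithm on $\mathcal D(\sigma)$.

**The water level.** Assume $(\varepsilon,\delta)$-differential privacy with $\delta\le\varepsilon/30$, and apply Lemma 7.1 with $\theta=\rho/2$. Split the records into $K$ groups of sizes $n_j\le2n/K\le2/\varepsilon$. For $\omega\in\{\pm\}^K$, place group $j$ at $\frac12\mathbf 1+z_j^{\omega_j}$. This dataset has covariance at most $\boldsymbol\Sigma$, so it belongs to $\mathcal D(\sigma)$.

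Let $B_j^\pm$ be the disjoint balls of radius $r=c\theta/3$ about the points $\frac12\mathbf 1+z_j^\pm$, and put $\phi_j^\pm=\min(\mu_{\mathbf Y}(B_j^\pm),n_j/n)$. Take $\omega$ uniform, and set
$$a=\mathbb E\sum_j\phi_j^{\omega_j},\qquad a'=\mathbb E\sum_j\phi_j^{-\omega_j}.$$
Mass missing from an occupied ball must travel at least $r$, and so must mass placed in an unoccupied ball. Hence $W\ge r\max(1-a,a')$.

Flipping $\omega_j$ changes at most $2/\varepsilon$ records. Group privacy, applied to each $\phi_j^\pm\in[0,n_j/n]$, gives
$$a\le e^2a'+2e^2\delta/\varepsilon\le e^2a'+\tfrac12.$$
Thus $W\gtrsim r\gtrsim\rho$.

**The ambient dimension.** Now let $\delta=0$. We use the standard packing argument [13]. Put $d_0=\lfloor\min(d,\sqrt{\sigma_1N})\rfloor$. The term $i=1$ in Definition 1.2 shows that $\rho\ge1/N$, so we may assume $d_0\ge4$. Let $n_0=\lfloor d_0/(4\varepsilon)\rfloor\le n$.

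For $z\in\{\pm1\}^{d_0}\times\{0\}^{d-d_0}$, place $n_0$ records at $\frac12(\mathbf 1+z)$ and the rest at $\frac12\mathbf 1$. The covariance has rank at most one and norm at most $n_0d_0/(4n)\le\sigma_1$. Let $B_z$ be the ball of radius $1/4$ about $\frac12(\mathbf 1+z)$.

On the dataset with every record at the center, $\sum_z\mathbb E\mu_{\mathbf Y}(B_z)\le4W$. Choose $z$ with the smallest summand. On the dataset indexed by this $z$, group privacy gives
$$\mathbb E\mu_{\mathbf Y}(B_z)\le e^{d_0/4}2^{-d_0}\cdot4W\le4W.$$
Therefore $W\ge\frac14(n_0/n-4W)$, and $W\ge n_0/(8n)\gtrsim d_0/N$. ∎

## 8. Conclusion

The water level $\rho(\sigma,\varepsilon n)$ describes what the covariance spectrum guarantees about private synthetic data. It is attained in polynomial time, without knowledge of the spectrum, in dimension $O(\log\varepsilon n)$.

Two questions remain open. The first is the exact additive term: our bounds on it differ by logarithms when $d^2\le\sigma_1\varepsilon n$, and by more beyond that range. The second is the exact rate when $\sigma_1$ tends to zero, where our bounds may differ by a factor $\sigma_1^{-1/2}$.

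## References

1. T. Allard and H. Bölcskei. Metric entropy of ellipsoids in Banach spaces: techniques and precise asymptotics. arXiv:2504.18321, 2025.
2. R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014. arXiv:1405.7085.
3. M. Boedihardjo, T. Strohmer, and R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields* 189, 2024.
4. T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
5. A. Deshpande and K. Varadarajan. Sampling-based dimension reduction for subspace approximation. *STOC*, 2007.
6. K. Donhauser, J. Lokna, A. Sanyal, M. Boedihardjo, R. Hönig, and F. Yang. Certified private data release for sparse Lipschitz functions. *AISTATS*, 2024.
7. C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.* 9, 2014.
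8. V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. *NeurIPS*, 2024.
9. A. Garnaev and E. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277, 1984.
10. R. Ge, H. Lee, J. Lu, and A. Risteski. Efficient sampling from the Bingham distribution. *ALT*, 2021.
11. B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. *NeurIPS*, 2020.
12. Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 1988.
13. M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.
14. Y. He. Intrinsic-dimensional Wasserstein guarantees for private synthetic measures. arXiv:2609.17624, 2026.
15. Y. He, T. Strohmer, R. Vershynin, and Y. Zhu. Differentially private low-dimensional synthetic data from high-dimensional datasets. arXiv:2305.17148, 2023.
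16. Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. *COLT*, 2023.
17. M. Kapralov and K. Talwar. On differentially private low rank approximation. *SODA*, 2013.
18. B. Kashin. The widths of certain finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
19. J. Kuelbs and W. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.
20. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
21. J. Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. *Bernoulli* 26, 2020.
22. G. Lerman, M. McCoy, J. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.* 15, 2015.
23. J. Liu and K. Talwar. Private selection from private candidates. *STOC*, 2019.
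24. L. Lovász and S. Vempala. Hit-and-run from a corner. *SIAM J. Comput.* 35, 2006.
25. Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62, 1967.
26. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
27. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
28. R. Zare Moayedi, A. R. Asadi, M. H. Yassaee, and G. Aminian. Geometry-adaptive mechanisms for private synthetic data. arXiv:2609.33363, 2026.
29. J. Zhang, X. Xiao, and X. Xie. PrivTree: a differentially private algorithm for hierarchical decompositions. *SIGMOD*, 2016.
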